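\documentclass[11pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\Large\bf Forgetting in interacting tempering:\\[0.2em]
a necessary and sufficient condition and the sharp burn-in}

\vspace{1.2em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Interacting tempering is an adaptive Monte Carlo algorithm in which each of $n$ tempered chains takes proposals from the past of a hotter chain. Barta showed that on a finite space, if all likelihood ratios of the target are at most $e^{O(n)}$, a burn-in of order $\log n$ per temperature erases the starting distribution. We prove this on general state spaces, assuming only that the energy, measured from its infimum, is $O(n)$ \emph{in probability} under the hottest distribution. No moment, drift or minorization condition is imposed on the target or the tempered kernels. This assumption is also necessary for such a burn-in to work with arbitrary kernels. For spin systems with single-site updates we find the exact threshold for the burn-in, which is determined by the mean energy above the ground state. Just above the threshold the starting distribution is forgotten in order $n\log n$ steps. Just below it, the starting distribution is remembered for exponentially many steps.
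\end{abstract}

\section{Introduction}

A Markov chain that makes only local moves may need a very long time to pass between the modes of its target distribution $\pi$. Tempering methods address this by also simulating flatter versions of $\pi$, and by passing states from the flatter distributions to the more concentrated ones. In the equi-energy sampler \cite{KZW}, and in its simplification known as \emph{interacting tempering} \cite{FMP}, the states passed on are drawn from the stored past of the next hotter chain. The resulting process is not Markovian.

Fort, Moulines and Priouret \cite{FMP} proved convergence of the marginals and a law of large numbers for interacting tempering under drift and minorization conditions. Atchad\'e and Wang \cite{AW} gave a rate of convergence for two temperatures. Pillai and Smith \cite{PS} obtained finite sample bounds for equi-energy samplers under curvature conditions, and Schmidler and Woodard \cite{SW} gave lower bounds on convergence times. For a related class of algorithms, Del Moral and Doucet \cite{DD} proved bounds that are uniform in the number of levels when the limiting dynamics is exponentially stable.

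For a process with memory, forgetting the starting distribution is a different question from convergence. Barta \cite{Barta} studied it for a ladder of $n+1$ temperatures, whose levels are switched on one after another with a burn-in of $G$ steps each. He assumed that the state space is finite and that $\pi(x)/\pi(y)\le e^{nD}$ for all $x,y$. He proved that a burn-in
\begin{equation}\label{eq:barta}
G\sim\frac{\log n}{-\log(1-ve^{-D})}
\end{equation}
is enough, where $v$ is the probability of interaction, so that forgetting takes order $n\log n$ steps in total. He also showed that convergence to $\pi$ can still take exponentially long. As he points out, the bound on likelihood ratios excludes spaces such as $\mathbb{R}^n$. We know of no later improvement of his theorem. For particle filters, forgetting times of optimal order were found in \cite{KLSV} under a strong mixing assumption.

In this paper we determine for which targets Barta's conclusion holds. Write $\pi\propto e^{-nh}\pi_0$, where $\pi_0$ is the hottest distribution and $\inf h=0$. Our main result replaces the maximum of $h$ by a quantile of $h$ under $\pi_0$. It holds on any standard Borel space, and asks nothing of the tempered kernels beyond invariance. It shows that a logarithmic burn-in suffices whenever the laws of $h$ under $\pi_0$ are tight as $n\to\infty$.

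The result is sharp in two senses. Without tightness, no burn-in of order $\log n$ works for all kernels. For spin systems such as those in \cite{Barta}, the result replaces $D$ in \eqref{eq:barta} by the limiting mean of $h$ under $\pi_0$, and any smaller multiple of $\log n$ leads to exponentially long memory. In particular, the order $n\log n$ cannot be lowered for these models by shortening $G$.

The coupling we use is Barta's. The new difficulty is that it makes progress only when a state of moderate energy is proposed. When $h$ is unbounded, we must show that such states remain plentiful at all $n$ levels, although the process may be far from equilibrium and the local kernels may push it uphill. We do this by dominating the law of each level by an explicit invariant measure, and by extending the maximal ergodic inequality from the hottest level to all the others.

Section \ref{sec:ass} states the assumptions, and Section \ref{sec:ex} gives examples. Section \ref{sec:alg} defines the algorithm. The main result is stated and proved in Section \ref{sec:main}, and the two converses in Section \ref{sec:lower}. Section \ref{sec:diag} discusses convergence diagnostics.

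\section{Assumptions}\label{sec:ass}

Let $\X$ be a standard Borel space and $\pi_0$ a probability distribution on $\X$. We consider targets with a bounded positive density with respect to $\pi_0$. Given an integer $n\ge1$, such a target can be written as
\begin{equation}\label{eq:model}
\pi(dx)\propto e^{-nh(x)}\,\pi_0(dx),\qquad h:\X\to[0,\infty),\qquad \inf h=0 .
\end{equation}
We call $h$ the energy. In asymptotic statements, $\X$, $\pi_0$ and $h$ may all depend on $n$.

In this notation, assumption (A) of \cite{Barta} says that $\X$ is finite, that $\pi_0$ is uniform and can be simulated by a Markov chain with coupling time $O(n\log n)$, and that $\max h\le D$ for a constant $D$. We keep the mixing time for $\pi_0$ as a separate term in our bound. The remaining requirements are replaced by tightness:
\begin{itemize}
\item[(B)] $\displaystyle\lim_{\ell\to\infty}\ \sup_n\ \pi_0(h>\ell)=0$.
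\end{itemize}
Since $h$ is finite, it makes no difference if $\sup_n$ is replaced by $\limsup_n$. By Markov's inequality, (B) holds whenever $\sup_n\pi_0(h)<\infty$.

For the exact threshold we use a more specific setting:
\begin{itemize}
\item[(C)] $\X=\Sigma^n$ for a finite set $\Sigma$, and $\pi_0$ is uniform. There is a constant $c_0$ such that $|h(x)-h(y)|\le c_0/n$ whenever $x$ and $y$ differ at one site. Finally, $\pi_0(h)\to\Delta$ for some $\Delta>0$.
\end{itemize}
Under (C), the bounded differences inequality \cite{McD} gives
\begin{equation}\label{eq:mcd}
\pi_0\big(|h-\pi_0(h)|>\omega\big)\le 2\exp(-2\omega^2n/c_0^2),\qquad \omega>0 .
\end{equation}

\section{Examples}\label{sec:ex}

\noindent{\bf Unbounded spins.}
Let $\pi_0$ be the standard Gaussian distribution on $\mathbb{R}^n$, with the sites forming a graph of bounded degree. Let $\pi\propto e^{-H}\pi_0$, where
\[
H(x)=\sum_u(x_u^2-1)^2+\beta\sum_{u\sim w}(x_u-x_w)^2,\qquad\beta\ge0 .
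\]
Here $h=(H-\inf H)/n$ is unbounded. Its mean under $\pi_0$ is bounded in $n$, so (B) holds. The same applies to any $H$ with $\pi_0(H)-\inf H=O(n)$.

\medskip\noindent{\bf Posterior distributions.}
Consider logistic regression with $n$ observations, a fixed number of uniformly bounded covariates, and any fixed proper prior $\pi_0$. The posterior has the form \eqref{eq:model} with $h(x)\le\log2+C|x|$. Thus (B) holds, although $h$ need not concentrate or have any finite moment under $\pi_0$.

\medskip\noindent{\bf Finite spin systems.}
The Ising, Potts and Edwards--Anderson models on graphs of bounded degree have the bounded differences property in (C). So do the mean field Ising and Potts models, and the edge--triangle random graph model with $n$ potential edges. They satisfy (C) along any subsequence on which $\pi_0(h)$ has a positive limit. For the Ising model on a $d$-dimensional torus of even side length,
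\[
h(\sigma)=\frac\beta n\sum_{u\sim w}(1-\sigma_u\sigma_w),\qquad \Delta=\beta d,\qquad \max h=2\beta d .
\]

\section{The algorithm}\label{sec:alg}

We use the algorithm of \cite{Barta}, with its burn-in lengths treated as free parameters. For $0\le j\le n$, let $\pi_j\propto e^{-jh}\pi_0$, and let $P^{(j)}$ be any Markov kernel that leaves $\pi_j$ invariant. Put
\[
d_0(t):=\sup_{x}\big\|(P^{(0)})^t(x,\cdot)-\pi_0\big\|,\qquad \alpha(x,y):=1\wedge e^{h(x)-h(y)},
\]
where $\|\cdot\|$ denotes total variation distance. For instance, the random scan Gibbs sampler for a product of $n$ distributions has $d_0(t)\le ne^{-t/n}$. Since $\X$ is standard Borel, there are measurable maps $\phi_j$ such that $\phi_j(x,U)$ has law $P^{(j)}(x,\cdot)$ when $U$ is uniform on $(0,1)$.

\medskip\noindent{\bf The algorithm.}
Fix $v\in(0,1)$ and integers $G_0,G\ge0$, and let $t_j:=G_0+jG$. The process $X_t=(X_t^{(0)},\dots,X_t^{(n)})$ is driven by the following variables, which are independent of each other and of $X_0$:
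\[
U_{j,t}\sim\text{Uniform}(0,1),\qquad B_{j,t}\sim\text{Bernoulli}(v),\qquad I_{j,t}\sim\text{Uniform}\{t_{j-1},\dots,t\}.
\]
Level $0$ evolves by $X^{(0)}_{t+1}=\phi_0(X_t^{(0)},U_{0,t})$. Level $j\ge1$ keeps its starting state until time $t_{j-1}$. For $t\ge t_{j-1}$ it is updated as follows.
\begin{itemize}
\item If $B_{j,t}=0$, it makes the local move $X^{(j)}_{t+1}=\phi_j(X_t^{(j)},U_{j,t})$.
\item If $B_{j,t}=1$, the state $y=X^{(j-1)}_{I_{j,t}}$ is proposed. Then $X^{(j)}_{t+1}=y$ if $U_{j,t}\le\alpha(X^{(j)}_t,y)$, and $X^{(j)}_{t+1}=X^{(j)}_t$ otherwise.
\end{itemize}
The \emph{record} of level $j$ is the sequence $(X_t^{(j)})_{t\ge t_j}$, and $\mathbf X$ denotes the collection of all $n+1$ records. It determines $X_t$ for every $t\ge t_n=G_0+nG$.

\section{Main result}\label{sec:main}

We write $\D_\mu$ for a law computed when $X_0$ has distribution $\mu$ on $\X^{n+1}$.

\begin{theorem}\label{thm:main}
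For every $v\in(0,1)$ and $\kappa\in(0,1]$ there is a constant $K=K(v,\kappa)$ with the following property. For all $n\ge1$, all targets \eqref{eq:model}, all kernels $P^{(j)}$ and burn-in lengths as above, all $\ell\ge0$, and all starting distributions $\mu,\nu$,
\begin{equation}\label{eq:main}
\|\D_\mu(\mathbf X)-\D_\nu(\mathbf X)\|\le 2d_0(G_0)+K\,\pi_0(h>\ell)+(n+2)(1-\lambda)^G,
\end{equation}
where $\lambda:=v\,e^{-\ell-\kappa(1+\ell)}$.

In particular, suppose that (B) holds and $\epsilon>0$. There is a constant $C$, depending neither on $n$ nor on the kernels, such that if $n\ge2$, $d_0(G_0)\le\epsilon/4$ and $G\ge C\log n$, then
\[
\|\D_\mu(X_t)-\D_\nu(X_t)\|\le\epsilon\qquad\text{for all }\mu,\nu\text{ and all }t\ge G_0+nG .
\]
\end{theorem}

\begin{remark}
If $h\le D$, take $\ell=D$ and let $\kappa\to0$. The bound becomes $2d_0(G_0)+(n+2)(1-ve^{-D})^G$. This recovers Theorem 1 of \cite{Barta}, up to a factor $1+O(1/n)$ in the error.
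\end{remark}

\begin{remark}
In \eqref{eq:main}, $n$ only counts temperatures. Suppose that $\pi\propto e^{-H}\pi_0$ with $H\ge0$, and that $\Lambda\ge2$ satisfies $\pi_0(H>\Lambda)\le\epsilon/(4K(v,1))$, where $\epsilon<1$. Taking $n=\lceil\Lambda\rceil$ and $\ell=\kappa=1$ gives forgetting to within $\epsilon$ after $G_0+O(\Lambda\log(\Lambda/\epsilon))$ steps, provided $d_0(G_0)\le\epsilon/4$. The implied constant depends only on $v$.
\end{remark}

We prove the theorem by coupling the process to a reference process whose energy can be controlled. Put $q:=\pi_0(h>\ell)$ and $L:=1+\ell$. For $j\ge1$ define tolerances and energy thresholds by
\[
\delta_j:=\frac{\kappa}{4j^2},\qquad \ell_j:=\ell+\frac{\kappa L}2\big(1-j^{-1/2}\big).
\]
Since $1-\delta_j\ge e^{-\kappa/2}$, we have
\begin{equation}\label{eq:lambda}
v(1-\delta_j)e^{-\ell_j}\ge\lambda .
\end{equation}
Let $k_0:=\lfloor1/\lambda\rfloor$, so that $k_0\ge1/(2\lambda)$ and $(1-\lambda)^{k_0-1}\ge1/e$. We may assume $G\ge k_0$, since otherwise the last term in \eqref{eq:main} exceeds one. By requiring $K\ge1/\delta_1$, we may also assume $q\le\delta_1$.

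\medskip\noindent{\bf The dominating measures.}
Define the functions
\[
W_j:=e^{(h-\ell_j)_+},\qquad a_j:=(1+\delta_j)/W_j,\qquad b_j:=(1-\delta_j)e^{-(\ell_j-h)_+}.
\]
From the definition of $\alpha$,
\begin{equation}\label{eq:alpha}
\alpha(x,y)\le\frac{W_j(x)}{W_j(y)}\ \text{ for all }x,y,\qquad
\alpha(x,y)\ge e^{-(\ell_j-h(x))_+}\ge e^{-\ell_j}\ \text{ if }h(y)\le\ell_j .
\end{equation}
Let $\rho_0:=\pi_0$ and $\rho_j:=(a_j/b_j)\,\rho_{j-1}$. Explicitly,
\begin{equation}\label{eq:rho}
\rho_j=M_j\exp\Big\{\sum_{i=1}^j(\ell_i-h)\Big\}\,\pi_0,\qquad M_j:=\prod_{i=1}^j\frac{1+\delta_i}{1-\delta_i}\le4 .
\end{equation}
Thus $\rho_j$ is a multiple of $\pi_j$. For $j\ge1$ its mass is at least $M_1(1-q)\ge1$, so $\pi_j\le\rho_j$. This mass can be exponentially large in $j$, but very little of it lies in $\{h>\ell_j\}$.

Define nonnegative kernels $Q_j$ and $R_{j,k}$, for $k\ge0$, by
\[
Q_jf:=(1-v)P^{(j)}f+v(1-b_j)f,\qquad R_{j,k}f:=v\,a_j\,Q_j^kf .
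\]
By \eqref{eq:lambda}, $Q_j1=1-vb_j\le1-\lambda$, and hence $R_{j,k}1\le2(1-\lambda)^k$. Because $\rho_j$ is invariant for $P^{(j)}$, we have $\rho_jQ_j=(1-vb_j)\rho_j=\rho_j-va_j\rho_{j-1}$. It follows that $\pi_jQ_j\le\pi_j$, and that
\begin{equation}\label{eq:tele}
\rho_{j-1}R_{j,k}=\rho_jQ_j^k-\rho_jQ_j^{k+1},\qquad
\sum_{k\ge i}\rho_{j-1}R_{j,k}=\rho_jQ_j^i\le(1-\lambda)^i\rho_j .
\end{equation}

\medskip\noindent{\bf The reference process.}
Let $(Y_t)$ start from $\pi_0\otimes\dots\otimes\pi_n$ and follow the algorithm, except that level $1$ stays at its starting state until time $s_1:=t_0+k_0-1$. Put $s_j:=t_{j-1}$ for $j\ge2$. Then level $j$ begins to move at time $s_j<t_j$.

Let $\theta^{(j)}_t$ be the empirical distribution of $Y^{(j)}_{t_j},\dots,Y^{(j)}_t$. Let $\HH_j$ be generated by the starting states of $Y$ and all the driving variables at levels $0,\dots,j$. As in \cite{PS}, we use the fact that, given $\HH_{j-1}$, level $j$ is a time inhomogeneous Markov chain. Write $\eta_t^{(j)}$ for the conditional law of $Y_t^{(j)}$ given $\HH_{j-1}$. We will compare it with the random measure
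\begin{equation}\label{eq:zeta}
\zeta^{(j)}_t:=\pi_jQ_j^{\,t-s_j}+\sum_{k=0}^{t-s_j-1}\theta^{(j-1)}_{t-1-k}R_{j,k},\qquad t\ge s_j .
\end{equation}
Let $E_0$ be the sure event, and let
\[
E_j:=E_{j-1}\cap\Big\{\sup_{t\ge t_{j-1}}\theta_t^{(j-1)}(h>\ell_j)\le\delta_j\Big\}\cap\Big\{\sup_{t\ge s_j}\zeta_t^{(j)}(W_j-1)\le\delta_j\Big\}.
\]
Note that $E_j\in\HH_{j-1}$. On $E_n$, most of the available proposals have moderate energy, at every level and at every time.

\begin{prop}\label{prop:good}
There is a constant $K=K(v,\kappa)$ such that $\PP(E_n^c)\le Kq$.
\end{prop}

The proof uses three lemmas.

\begin{lemma}\label{lem:dom}
For $j\ge1$, on $E_j$ we have $\eta_t^{(j)}\le\zeta_t^{(j)}$ for all $t\ge s_j$. For $j\ge0$, $t\ge t_j$ and $f\ge0$,
\begin{equation}\label{eq:first}
\EE\big[\one_{E_j}f(Y_t^{(j)})\big]\le\rho_j(f).
\end{equation}
\end{lemma}

\begin{proof}
Abbreviate $\eta_t=\eta_t^{(j)}$, $\zeta_t=\zeta_t^{(j)}$ and $\theta_t=\theta_t^{(j-1)}$, and work on $E_j$. We have $\eta_{s_j}=\zeta_{s_j}=\pi_j$. Suppose that $\eta_t\le\zeta_t$. Since $\eta_t$ is a probability measure, $\eta_t(W_j)\le1+\zeta_t(W_j-1)\le1+\delta_j$. So \eqref{eq:alpha} and the definition of $E_j$ give
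\[
\int\alpha(x,y)\,\eta_t(dx)\le a_j(y),\qquad \int\alpha(x,y)\,\theta_t(dy)\ge b_j(x).
\]
Therefore, for $f\ge0$,
\begin{align*}
\eta_{t+1}(f)&=(1-v)\eta_t(P^{(j)}f)+v\iint\big[\alpha(x,y)f(y)+(1-\alpha(x,y))f(x)\big]\,\eta_t(dx)\,\theta_t(dy)\\
&\le\eta_t(Q_jf)+\theta_t(R_{j,0}f)\le\zeta_t(Q_jf)+\theta_t(R_{j,0}f)=\zeta_{t+1}(f).
\end{align*}
This proves the first claim.

For $j=0$, \eqref{eq:first} holds by stationarity. If it holds for $j-1$, then the first claim, \eqref{eq:zeta} and \eqref{eq:tele} give
\[
\EE\big[\one_{E_j}f(Y_t^{(j)})\big]\le\EE\big[\one_{E_{j-1}}\zeta_t(f)\big]\le\rho_j(Q_j^{\,t-s_j}f)+\sum_{k=0}^{t-s_j-1}\rho_{j-1}(R_{j,k}f)=\rho_j(f).\qedhere
\]
\end{proof}

To pass from \eqref{eq:first} to all times simultaneously we need a maximal inequality. In the next two lemmas, $r\ge2$ is a real number, $p:=r/(r-1)$, and $\|\cdot\|_p$ is the norm of $L^p(\PP)$. The first is a Markov chain version of the von Bahr--Esseen inequality \cite{vBE}.

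\begin{lemma}\label{lem:vbe}
Let $Z_1,\dots,Z_m$ be a Markov chain whose transition kernels satisfy $T_s(x,\cdot)\ge\lambda\chi_s$ for all $x$, where the $\chi_s$ are probability measures. Whenever the right hand side is finite,
\[
\Big\|\sum_{s=1}^m\big(f_s(Z_s)-\EE f_s(Z_s)\big)\Big\|_p\le2\lambda^{-1/r}\Big(\sum_{s=1}^m\EE|f_s(Z_s)|^p\Big)^{1/p}.
\]
\end{lemma}

\begin{proof}
Write $T_s=\lambda\chi_s+(1-\lambda)T_s'$. If $\EE g(Z_{s+1})=0$, Jensen's inequality gives
\[
\Var\big(T_sg(Z_s)\big)\le(1-\lambda)^2\,\EE\big[T_s'|g|^2(Z_s)\big]\le(1-\lambda)\Var\big(g(Z_{s+1})\big).
\]
Hence the correlation of $f_s(Z_s)$ and $f_{s+k}(Z_{s+k})$ is at most $(1-\lambda)^{k/2}$ in absolute value. Moreover $\sum_{k\in\mathbb Z}(1-\lambda)^{|k|/2}\le4/\lambda$.

Regard $(f_s)$ as one function on the disjoint union of $m$ copies of $\X$, where copy $s$ carries the law of $Z_s$. The linear map that sends it to the centered sum has norm at most $2\lambda^{-1/2}$ from $L^2$ to $L^2$, by the preceding paragraph. It has norm at most $2$ from $L^1$ to $L^1$. By the Riesz--Thorin theorem, its norm from $L^p$ to $L^p$ is at most $2^{1-2/r}(2\lambda^{-1/2})^{2/r}=2\lambda^{-1/r}$.
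\end{proof}

We also use the maximal and dominated ergodic theorems \cite[Chapter 1]{Krengel}. For the stationary sequence $(Y_t^{(0)})$, they state that for $f\ge0$ and $\delta>0$,
\begin{equation}\label{eq:hopf}
\PP\Big\{\sup_{t\ge t_0}\theta^{(0)}_t(f)>\delta\Big\}\le\frac{\pi_0(f)}\delta,\qquad
\Big\|\sup_{t\ge t_0}\theta_t^{(0)}(f)\Big\|_p\le r\,\pi_0(f^p)^{1/p}.
\end{equation}

\begin{lemma}\label{lem:max}
Let $N_j:=9r^2(j+1)(6/\lambda)^{j/r}$. For every $f\ge0$,
\begin{align}
\Big\|\one_{E_j}\sup_{t\ge t_j}\theta_t^{(j)}(f)\Big\|_p&\le N_j\,\rho_j(f^p)^{1/p}\qquad(j\ge0),\label{eq:max1}\\
\Big\|\one_{E_{j-1}}\sup_{t\ge s_j}\zeta_t^{(j)}(f)\Big\|_p&\le N_j\,\rho_j(f^p)^{1/p}\qquad(j\ge1).\label{eq:max2}
\end{align}
\end{lemma}

\begin{proof}
For $j=0$, \eqref{eq:max1} follows from \eqref{eq:hopf}. Let $j\ge1$ and assume \eqref{eq:max1} for $j-1$. By homogeneity it suffices to bound both left hand sides by $N_j$ when $\rho_j(f^p)\le1$. In that case $\pi_j(f)\le1$.

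Jensen's inequality gives $(R_{j,k}f)^p\le(R_{j,k}1)^{p-1}R_{j,k}(f^p)$. Applying the induction hypothesis to each term of the sum in \eqref{eq:zeta}, and then H\"older's inequality and \eqref{eq:tele}, we get
\begin{align}
\Big\|\one_{E_{j-1}}\sup_t\zeta_t^{(j)}(f)\Big\|_p
&\le1+N_{j-1}\sum_{k\ge0}\big(2(1-\lambda)^k\big)^{1/r}\big(\rho_{j-1}R_{j,k}(f^p)\big)^{1/p}\notag\\
&\le1+(2/\lambda)^{1/r}N_{j-1}.\label{eq:zetabound}
\end{align}
This is at most $N_j$, which proves \eqref{eq:max2}.

For $k\ge0$ let $m_k:=\lfloor(1+1/r)^k\rfloor$, and on $E_j$ put
\[
F_k:=\frac1{m_k}\sum_{t=t_j}^{t_j+m_k-1}\big(f(Y_t^{(j)})-\eta_t^{(j)}(f)\big).
\]
For every integer $m\ge1$ there is a $k$ with $m\le m_k\le(1+1/r)m$. Since $f\ge0$, Lemma \ref{lem:dom} shows that on $E_j$,
\begin{equation}\label{eq:split}
\sup_t\theta_t^{(j)}(f)\le(1+1/r)\Big(\sup_t\zeta_t^{(j)}(f)+\sup_k|F_k|\Big).
\end{equation}
Given $\HH_{j-1}$, the transition kernel of level $j$ at time $t\ge s_j$ dominates the measure $ve^{-\ell_j}\theta_t^{(j-1)}(\,\cdot\cap\{h\le\ell_j\})$, by \eqref{eq:alpha}. On $E_j$ this measure has mass at least $\lambda$, by \eqref{eq:lambda}. We apply Lemma \ref{lem:vbe} conditionally on $\HH_{j-1}$ and then use \eqref{eq:first}, obtaining
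\[
\EE\big[\one_{E_j}|F_k|^p\big]\le(2\lambda^{-1/r})^p\,m_k^{1-p}.
\]
Since $m_k\ge\frac12(1+1/r)^k$ and $(p-1)\log(1+1/r)\ge r^{-2}$, we have $\sum_km_k^{1-p}\le2\sum_ke^{-k/r^2}\le4r^2$. Therefore $\|\one_{E_j}\sup_k|F_k|\|_p\le8r^2\lambda^{-1/r}$. By \eqref{eq:zetabound} and \eqref{eq:split}, the left hand side of \eqref{eq:max1} is at most
\[
e^{1/r}\Big(1+(2/\lambda)^{1/r}N_{j-1}+8r^2\lambda^{-1/r}\Big)\le(6/\lambda)^{1/r}\big(N_{j-1}+9r^2\big)\le N_j.\qedhere
\]
\end{proof}

For fixed $r$ the constant $N_j$ grows exponentially in $j$. We will take $r$ proportional to $j$, which makes it polynomial.

\begin{proof}[Proof of Proposition \ref{prop:good}]
We begin with $E_1$. Since $\ell_1=\ell$, \eqref{eq:hopf} shows that the condition on $\theta^{(0)}$ fails with probability at most $q/\delta_1$. For the other condition let $f:=W_1-1$. By \eqref{eq:rho}, $\rho_1(f)\le4q$. By the choice of $s_1$, each empirical measure in \eqref{eq:zeta} for $j=1$ averages at least $k_0$ states. Hence
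\[
\theta^{(0)}_{t-1-k}\le(1+k/k_0)\,\theta^{(0)}_{t-1}\le(1+2\lambda k)\,\theta^{(0)}_{t-1}.
\]
It follows that $\sup_t\zeta_t^{(1)}(f)\le\sup_t\theta_t^{(0)}(g)$, where $g:=\pi_1(f)+\sum_{k\ge0}(1+2\lambda k)R_{1,k}f$. By \eqref{eq:tele},
\[
\pi_0(g)\le\Big(2+2\lambda\sum_{i\ge1}(1-\lambda)^i\Big)\rho_1(f)\le16q .
\]
Another application of \eqref{eq:hopf} gives $\PP(E_1^c)\le17q/\delta_1$.

Now let $j\ge2$ and put $u_j:=\sum_{i=1}^j(\ell_j-\ell_i)$. At least $j/3$ of the indices satisfy $i\le j/2$, so
\[
u_j\ge\frac j3\cdot\frac{\kappa L}2\cdot\frac{\sqrt2-1}{\sqrt j}\ge\frac{\kappa L\sqrt j}{16}.
\]
Take $r:=j\log(6/\lambda)\ge2$. On $\{h>\ell_j\}$, \eqref{eq:rho} shows that the densities of $\rho_{j-1}$ and $\rho_j$ with respect to $\pi_0$ are at most $4e^{-u_j}$ and $4e^{-u_j}W_j^{-j}$, respectively. As $p\le2\le j$, this gives
\[
\rho_{j-1}(h>\ell_j)\le4e^{-u_j}q,\qquad\rho_j\big((W_j-1)^p\big)\le4e^{-u_j}q .
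\]
Let $C_1,C_2,C_3$ denote constants that depend only on $v$ and $\kappa$. Since $\log(6/\lambda)\le\log(6/v)+2L$ and $L\ge1$, we have $N_{j-1}\le N_j=9e(j+1)r^2\le C_1j^3L^2$. Apply \eqref{eq:max1} at level $j-1$ to the indicator of $\{h>\ell_j\}$, and \eqref{eq:max2} to $W_j-1$. Markov's inequality then yields
\[
\PP(E_{j-1}\setminus E_j)\le8(N_j/\delta_j)^2e^{-u_j}q\le C_2\,j^{10}L^4e^{-\kappa L\sqrt j/16}\,q\le C_3\,j^{-2}q .
\]
The last step uses $j^{12}L^4\le(L\sqrt j)^{24}$. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(X_t)$ and $(X'_t)$ be the processes started from $\mu$ and $\nu$. Couple $X_{t_0}$ and $X'_{t_0}$ with $Y_{t_0}$ so that each of $X^{(0)}_{t_0}$ and $X'^{(0)}_{t_0}$ differs from $Y^{(0)}_{t_0}$ with probability at most $d_0(G_0)$. From time $t_0$ on, run all three processes with the same driving variables, taken independent of their states at time $t_0$. The three records of level $0$ then agree with probability at least $1-2d_0(G_0)$.

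Call $t\in[s_j,t_j)$ a \emph{merging time} for level $j\ge1$ if
\[
B_{j,t}=1,\qquad h\big(Y^{(j-1)}_{I_{j,t}}\big)\le\ell_j,\qquad U_{j,t}\le e^{-\ell_j}.
\]
Suppose that the three records of level $j-1$ agree. At a merging time the three processes receive the same proposal, and by \eqref{eq:alpha} they all accept it. They make identical moves at level $j$ afterwards, so their records of level $j$ agree too.

Given $\HH_{j-1}$, different times are merging times independently. On $E_j$ each is one with probability at least $\lambda$, by \eqref{eq:lambda}. So the probability that some level has no merging time is at most
\[
\PP(E_n^c)+\sum_{j=1}^n(1-\lambda)^{t_j-s_j}\le Kq+(e+n-1)(1-\lambda)^G .
\]
This proves \eqref{eq:main}. Under (B), take $\kappa=1$ and choose $\ell$ with $K\sup_n\pi_0(h>\ell)\le\epsilon/4$. Then $\lambda$ does not depend on $n$, and any $G\ge\lambda^{-1}\log(4(n+2)/\epsilon)$ gives the last assertion.
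\end{proof}

\section{Cautionary examples}\label{sec:lower}

We now show that the process keeps a memory of its start when (B) fails, or when the burn-in is slightly shorter than Theorem \ref{thm:main} requires.

\begin{theorem}\label{thm:nec}
Suppose that a sequence of targets \eqref{eq:model} violates (B). Then there is an $\epsilon>0$ with the following property. For every $C>0$ there are uniformly ergodic kernels $P^{(j)}$, with $P^{(0)}$ having mixing time $O(n\log n)$, such that for infinitely many $n$,
\[
\sup_{\mu,\nu}\|\D_\mu(X_{t_n})-\D_\nu(X_{t_n})\|>\epsilon\qquad\text{for all }G_0\text{ and all }G\le C\log n .
\]
Thus the last assertion of Theorem \ref{thm:main} holds if and only if (B) does.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Assume (C), and suppose that each of $P^{(1)},\dots,P^{(n)}$ changes at most one site per step. Fix $\epsilon\in(0,1)$, and let
\[
G_*:=\frac{\log n}{-\log(1-ve^{-\Delta})}.
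\]
\begin{itemize}
\item[(a)] If $G\ge(1+\epsilon)G_*$ and $d_0(G_0)\to0$, then $\sup_{\mu,\nu}\|\D_\mu(\mathbf X)-\D_\nu(\mathbf X)\|\to0$.
\item[(b)] Let $\mu$ start level $0$ from $\pi_0$ and all other levels at a minimizer of $h$, and let $\nu:=\pi_0^{\otimes(n+1)}$. There is a $c>0$ such that if $G\le(1-\epsilon)G_*$, then for any choice of $G_0$,
\[
\min_{t_n\le t\le t_n+e^{cn}}\|\D_\mu(X_t)-\D_\nu(X_t)\|\to1 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
For the Ising model on the torus in Section \ref{sec:ex}, the burn-in \eqref{eq:barta} exceeds $G_*$ by the asymptotic factor $\log(1-ve^{-\beta d})/\log(1-ve^{-2\beta d})\ge e^{\beta d}$.
\end{remark}

Both lower bounds follow the descendants of the starting states. For $j\ge1$ and $t\ge t_0$, define the \emph{parent} of the pair $(j,t+1)$ to be $(j-1,I_{j,t})$ if level $j$ accepts a proposal from level $j-1$ in the step from $t$ to $t+1$. Otherwise its parent is $(j,t)$. Following parents from any pair leads to its \emph{root}, which is either a pair at level $0$ or a pair $(i,t_0)$ with $i\ge1$. In the second case we call the original pair \emph{marked}. The energy of $(j,t)$ is $h(X_t^{(j)})$.

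The next lemma says that marked states take over if they have lower energy than the others and the burn-in is too short. Its proof traces a line backwards through the driving variables, as in the duality theory of the biased voter model (see, e.g., \cite{SSV}).

\begin{lemma}\label{lem:line}
Fix $a,\gamma,\delta\in(0,1)$. Suppose that
\[
\gamma n\le m\le n,\qquad(1-va)^G\ge n^{\delta-1},\qquad t_m\le T\le t_m+2^{m/2}.
\]
Let $S$ be the event that, among the pairs $(j,t)$ with $j\le m$ and $t_0\le t\le T$, the energy of every unmarked pair exceeds that of every marked pair by at least $\log(1/a)$. Then
\[
\PP\big(S\cap\{(m,T)\text{ is unmarked}\}\big)\to0\qquad\text{as }n\to\infty,
\]
uniformly in $m,T,G,G_0$, the target, the kernels and the starting distribution.
\end{lemma}

\begin{proof}
Call $t\ge t_{j-1}$ a \emph{reset} at level $j$ if $B_{j,t}=1$ and $U_{j,t}\le a$. On $S$, an unmarked state always accepts a marked proposal, and a marked state can accept an unmarked proposal only at a reset. So for $1\le j\le m$ and $t_{j-1}\le t<T$:
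\begin{itemize}
\item[(i)] if $B_{j,t}=1$ and $(j-1,I_{j,t})$ is marked, then $(j,t+1)$ is marked;
\item[(ii)] if $(j,t)$ is marked and $t$ is not a reset at level $j$, then $(j,t+1)$ is marked.
\end{itemize}
Define a backward line, starting with $\tau_m:=T$. Suppose it has reached level $i\ge1$ at time $\tau_i\ge t_i$. If level $i$ has no reset in $[t_{i-1},\tau_i)$, the line \emph{stops}. Otherwise let $u$ be the last time in this interval with $B_{i,u}=1$, and set $\tau_{i-1}:=I_{i,u}$.

If $S$ occurs and the line stops at level $i$, then $(i,\tau_i)$ is marked by (ii). By (i), and because local moves preserve marks, so are $(i+1,\tau_{i+1}),\dots,(m,T)$. It remains to show that the line stops with probability tending to one. Note that $G=O(\log n)$.

Put $k_i:=\tau_i-t_i$, with $k_i:=0$ at levels that the line does not reach. The line down to level $i$ is determined by the driving variables of levels $i+1,\dots,m$. Given these, a line that has reached level $i$ stops there with probability $(1-va)^{G+k_i}$. If it continues, then given $u$, the variable $k_{i-1}$ is uniform on $\{0,\dots,u-t_{i-1}\}$, a set with at most $G+k_i$ elements. In particular, the conditional mean of $k_{i-1}$ is at most $(G+k_i)/2$. By iteration, the conditional mean of $k_{i-b}$ is at most $G+2^{-b}k_i$ for $0\le b\le i$.

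Since $k_m\le2^{m/2}$, we get $\EE k_i\le G+1$ for all $i\le m/2$. So with probability $1-o(1)$, all these $k_i$ are at most $n^2$.

Take $b:=\lceil2\log_2n\rceil$, and suppose the line reaches a level $i\ge b+2$ with $k_i\le n^2$. With conditional probability at least $1/2$, we have $k_{i-b}\le2G+2$. If the line reaches level $i-b$ with such a value, then with probability at least $1/(3G+2)$ it either stops there or continues with $k_{i-b-1}=0$. In the latter case it stops at level $i-b-1$ with probability $(1-va)^G\ge n^{\delta-1}$. Hence it stops within these $b+2$ levels with probability at least $n^{\delta-1}/(6G+4)$. Splitting the levels $1,\dots,\lfloor m/2\rfloor$ into blocks of length $b+2$, we find that the probability of never stopping is at most
\[
o(1)+\Big(1-\frac{n^{\delta-1}}{6G+4}\Big)^{\lfloor m/(2b+4)\rfloor}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
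Choose $\epsilon>0$ such that $\limsup_n\pi_0(h>\ell)>2\epsilon$ for every $\ell$. Given $C$, choose $a\in(0,1)$ so small that $-C\log(1-va)\le1/2$, and put $\ell:=1+\log(1/a)$. We consider the infinitely many $n$ for which $\pi_0(h>\ell)>2\epsilon$.

Let $P^{(j)}$ redraw the state from $\pi_j$ with probability $p_j$, and leave it unchanged otherwise. For large $n$ take $p_0:=\epsilon/(4Cn\log n)$, and $p_j:=n^{-3}$ for $j\ge1$. Then $d_0(t)\le e^{-p_0t}$. The probability of any redraw between times $t_0$ and $t_n$ is at most $nG(p_0+n^{-2})\le\epsilon/4+o(1)$.

Pick $x,y$ with $h(x)\le1$ and $h(y)>\ell$. Under both $\mu$ and $\nu$, start level $0$ from $\pi_0$. Start all other levels at $x$ under $\mu$, and at $y$ under $\nu$. Consider the event
\[
A:=\big\{h(X_{t_n}^{(0)})>\ell,\ h(X_{t_n}^{(n)})\le1\big\}.
\]
Under $\nu$, this event requires a redraw, so $\PP_\nu(A)\le\epsilon/4+o(1)$.

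Under $\mu$, suppose that $h(X_{t_0}^{(0)})>\ell$ and that there is no redraw. Then all marked pairs have state $x$, and all unmarked pairs have state $X_{t_0}^{(0)}$. So the event $S$ of Lemma \ref{lem:line} occurs, with $m=n$ and $T=t_n$. The lemma, with $\delta=1/2$, gives $\PP_\mu(A)\ge2\epsilon-\epsilon/4-o(1)$. The two probabilities differ by at least $3\epsilon/2-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Apply Theorem \ref{thm:main} with $\ell=\Delta+\kappa$. If the constant $\kappa>0$ is small enough, then $(n+2)(1-\lambda)^{(1+\epsilon)G_*}\to0$. By \eqref{eq:mcd}, $\pi_0(h>\ell)\to0$.

(b) Choose $\omega\in(0,\Delta/3)$ so small that $a:=e^{3\omega-\Delta}$ satisfies $(1-va)^{(1-\epsilon)G_*}\ge n^{\epsilon/2-1}$. We first show that, at the hotter levels, the energy of every pair is close to that of its root.

Let $A_{j,t}$ be the number of local moves on the path from $(j,t)$ to its root. It is zero if $j=0$ or $t\le t_{j-1}$. By assumption, the energies of $(j,t)$ and its root differ by at most $c_0A_{j,t}/n$. Since $0\le h\le c_0$, a proposal is certainly accepted if $B_{j,t}=1$ and $U_{j,t}\le e^{-c_0}$. This event has probability $\lambda_0:=ve^{-c_0}$ and is independent of $A_{j,t}$. Also, $I_{j,t}$ is independent of the variables $A_{j-1,s}$. With $z:=1+\lambda_0/2$, we therefore have for $t\ge t_{j-1}$
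\[
\EE z^{A_{j,t+1}}\le(1-\lambda_0)z\,\EE z^{A_{j,t}}+\sup_s\EE z^{A_{j-1,s}}.
\]
Because $(1-\lambda_0)z\le1-\lambda_0/2$, induction on $j$ and $t$ gives $\EE z^{A_{j,t}}\le(2/\lambda_0)^j$.

Let $m:=\lceil\gamma n\rceil$. Choose first $\gamma>0$ and then $c\in(0,\gamma/4)$ small enough that, for large $n$, all $j\le m$ and all $t$,
\[
\PP\{A_{j,t}>\omega n/c_0\}\le(2/\lambda_0)^mz^{-\omega n/c_0}\le e^{-2cn},\qquad\pi_0(h<\Delta-\omega)\le e^{-2cn}.
\]
The second bound comes from \eqref{eq:mcd}. There are $O(ne^{cn})$ pairs with $j\le m$ and $t_0\le t\le t_n+e^{cn}$. By a union bound, with probability $1-o(1)$, each of these pairs has energy within $\omega$ of that of its root, and each root among them whose state has law $\pi_0$ has energy at least $\Delta-\omega$.

Fix $T\in[t_n,t_n+e^{cn}]$. Under $\nu$ all roots have law $\pi_0$, so $h(X_T^{(m)})\ge\Delta-2\omega>\omega$ with probability $1-o(1)$. Under $\mu$, on the event just described, marked pairs have energy at most $\omega$ and unmarked pairs have energy at least $\Delta-2\omega$. The gap is $\log(1/a)$, so $S$ occurs. Moreover $T-t_m\le nG+e^{cn}\le2^{m/2}$ for large $n$. Lemma \ref{lem:line} now shows that $h(X_T^{(m)})\le\omega$ with probability $1-o(1)$. All error terms are uniform in $T$, and (b) follows.
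\end{proof}

\section{Convergence diagnostics}\label{sec:diag}

Diagnostics in the style of Gelman and Rubin \cite{GR} compare independent runs from widely dispersed starting points. Barta \cite{Barta} argued that this can mislead for interacting tempering, because forgetting may occur exponentially earlier than convergence. Theorem \ref{thm:main} extends the forgetting half of that argument to continuous models and Bayesian posteriors. Suppose the right hand side of \eqref{eq:main} is at most $\epsilon$, and that a diagnostic is computed from the records of $k$ independent runs. Then changing the starting points changes the probability of any verdict by at most $k\epsilon$, however long the runs are. The runs may still disagree because of their own randomness, but dispersing their starting points adds almost nothing to the chance of seeing this.

Theorem \ref{thm:sharp} shows that the opposite behavior is close at hand. If the burn-in is a fixed percentage below $G_*$, the starting states enter the records and spread to colder levels. The energy of a single level then distinguishes a ground state start from a random start for exponentially many steps. For spin systems, therefore, the sensitivity of the output to the starting point can be switched on or off by a small change in one tuning parameter. It should not be read by itself as a measure of how hard the target is to sample.

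\end{document}
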